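# How Much for Preferences? A 1/(d+1) Law for Budget-Constrained Learning with d-Dimensional Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator can reveal a true outcome $Y\in\mathbb R^d$ at price $\rho$, or say which of two AI outputs is closer to $Y$ at price $1$. In the missing-data model of Dong, Hou, Wu and Zhang (2026), the best variance at budget $B$ has order $\rho/B$, so preferences save only a constant factor. We ask what changes when one uses the fact that an AI output depends only on its input and a random seed. For win rates, the risk falls to order $\rho^{d/(d+1)}/B$, and the optimal share of the budget spent on preferences tends to exactly $1/(d+1)$. We find the local minimax constant and the optimal allocation in closed form, first for generated pairs with covariates and then for adaptively chosen pairs. We also show that the minimax risk for the whole win-rate function, over all outcome distributions and at all prices, has order $\min\{\rho^{d/(d+1)}/B,\ B^{-(d+1)/(2d+1)}\}$.

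## 1 Introduction

Human feedback on AI outputs comes at two prices. Stating the correct outcome $Y$ is expensive. Reporting the preference $V=\mathbf 1\{\|W_1-Y\|\le\|W_2-Y\|\}$ between two outputs is cheap. Dong et al. (2026) treat the choice between the two as a monotone missing-data problem and give an efficient procedure, PCAL. Their model leaves the dependence between $(W_1,W_2)$ and $Y$ unrestricted. A preference then acts only as a control variate for its own item.

When the covariate $X$ is the full input to the AI models, more is known. The outputs are functions of $X$ and a random seed, so they are independent of $Y$ given $X$. Preferences about one pair then carry information about nearby pairs, while a label answers every comparison about its item. This suggests the following question.

> *To estimate win rates as labels become expensive, what fraction of the budget should go to preferences, and what is the smallest possible risk?*

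The fraction is $1/(d+1)$, and a short calculation explains why. A win rate is the probability of a halfspace. Halfspaces form a $d$-parameter family, so $m$ preferences estimate its average over an $h$-neighbourhood with variance of order $1/(mh^d)$. The error of averaging involves only outcomes within about $h$ of the boundary, so $n$ labels estimate it with variance of order $h/n$. Balancing gives $n^{-d/(d+1)}m^{-1/(d+1)}$. For such a product, the optimal spending shares equal the exponents.

A lower bound of the same order would not establish these shares, because changing them alters the risk only by a constant factor. We therefore need exact constants. Our contributions are as follows.

- For generated pairs with covariates, we determine the local minimax risk of a win rate and closed-form optimal propensity scores (Theorem 4.1). The improvement over PCAL has order $\rho^{1/(d+1)}$.
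- For the whole win-rate function, we allow every pair to be chosen adaptively. We determine the local minimax risk and the optimal distribution of pairs. The share is again $1/(d+1)$, and adaptivity does not improve the constant (Theorem 4.2).
- With no assumption on the outcome distribution, we find the order of the minimax risk at every price. A mixture beats both pure strategies by an unbounded factor exactly when $1\ll\rho\ll B^{(d+1)/(2d+1)}$ (Theorem 4.3).

### 1.1 Related Work

Three lines of work are relevant. The first is budgeted annotation (Zrnic and Candès, 2024; Angelopoulos et al., 2025; Dong et al., 2026). Xu et al. (2026) obtain a sharp allocation between vector labels and an unknown scalar aggregate of them. Goldberger and Rudi (2026) combine ratings with comparisons to select the best items. Our subject is a nonparametric effect that changes the exponent of the price.

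The second is indirect observation. For $d=1$, a preference is a current status observation (Groeneboom and Wellner, 1992). The closest results to ours are those of Huang (1999) and, with covariates, Li and Li (2025). They combine censored and exact scalar observations in fixed proportions and describe the asymptotic variance through a Fredholm equation. We let the proportion of labels vanish, obtain an explicit variance in every dimension, and optimize the design. For $d\ge2$, preferences alone are studied by Gautier and Kitamura (2013) and Tatli et al. (2024). The preference-only rate $B^{-(d+1)/(2d+1)}$ follows from known entropy bounds (van der Vaart and Wellner, 1996; Siegel and Xu, 2024), and we do not claim it as new.

The third supplies our tools. Splitting a target into a cheap smooth part and a small remainder is the idea behind multilevel parametric integration (Heinrich and Sindambiwe, 1999). Our optimal kernel is a Wiener filter, as in kriging (Stein, 1999). The lower bounds use the van Trees inequality (Gill and Levit, 1995), which Kipnis and Duchi (2019) apply to adaptive one-bit measurements. Certifying a design by bounding the value of every single query goes back to the equivalence theory of optimal design (Kiefer, 1974).

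### 1.2 Notation

For $u=(\omega,t)\in S^{d-1}\times\mathbb R$, let $H_u=\{y:\omega\cdot y\ge t\}$ and $V(y,u)=\mathbf 1\{y\in H_u\}$. Densities of hyperplanes refer to $du=d\omega\,dt$, with $u$ and $-u$ identified. We put $\operatorname{dist}(u,u')=\min_\pm|u\pm u'|$. For $d=1$, an integral over $\partial H_u$ means evaluation at that point. The Fourier transform is $\hat k(\xi)=\int k(b)e^{-i\xi\cdot b}db$. Positive constants $c,C$ do not depend on $B$ or $\rho$.

### 1.3 Organization

Section 2 formulates the problem, Section 3 gives the estimators, and Section 4 states the theorems. Section 5 discusses their scope. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Data Setup

Items $(X,Y)$ are independent and identically distributed, and covariates are free. For each item we may buy nothing, buy $Y$ at price $\rho\ge1$, or buy one preference at price $1$. The preference between distinct outputs $W_1,W_2$ equals $V(Y,U)$, where $U=(\omega,t)$ is their bisector:
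$$\omega=\frac{W_1-W_2}{\|W_1-W_2\|},\qquad t=\omega\cdot\frac{W_1+W_2}{2}.$$
Swapping the two outputs replaces $U$ by $-U$.

**Assumption 2.1.** Given the item's covariate and the past, its pair is independent of its outcome.

**Assumption 2.2.** The covariate lies in a compact metric space. The conditional density $f(y\mid x)$ is jointly continuous, and $f(y\mid x)\le C(1+|y|)^{-d-1}$.

Suppressing $x$, define
$$q(u)=\int_{H_u}f,\qquad v(u)=q(u)(1-q(u)),\qquad S(u)=\int_{\partial H_u}f^{d/(d+1)}.$$
These functions are jointly continuous by dominated convergence. The condition $S(u)>0$ says that $\partial H_u$ meets $\{f>0\}$, and it implies $v(u)>0$.

### 2.2 Targets and Risk

**Generated pairs.** The purchase decision may use $X$ and the past. The bisector is then drawn from a known, jointly continuous density $g(\cdot\mid X)$. The target is the win rate $\theta=\mathbb P(Y\in H_{u(X)})$ between two fixed predictors, whose bisector $u(x)$ is continuous in $x$. We assume that $g$ and $S$ are positive at $u(x)$ for every $x$. The loss is $(\hat\theta-\theta)^2$.

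**Chosen pairs.** Here $X$ is constant, as for a population of raters and one prompt. Each pair may be any randomized function of the past. The target is the whole function $q$, with loss $\int(\hat q-q)^2\mu\,du$. The test density $\mu$ is continuous with compact support, and $S>0$ on that support.

A *policy* examines a bounded number of items and has expected cost at most $B$ under every law considered. It *has share $p$* if its expected spending is at most $pB$ on preferences and at most $(1-p)B$ on labels.

Let $\mathcal P_\eta$ contain the laws with the given covariate distribution and a conditional density $f'$ satisfying $|f'-f|\le\eta f$. Write $\mathcal R_\eta$ for the minimax risk over $\mathcal P_\eta$, among all policies and estimators. Write $\mathcal R_\eta(p)$ for the same risk among policies with share $p$. We write $\mathcal R_\eta\simeq a$ if
$$\lim_{\eta\downarrow0}\limsup_{B\to\infty}|\mathcal R_\eta/a-1|=0 .$$

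## 3 Method

For a fixed share $p\in(0,1)$, set
$$n=\frac{(1-p)B}{\rho},\qquad m=pB,\qquad h=\Big(\frac nm\Big)^{1/(d+1)}.$$
Then
$$\frac hn=\kappa(p)\,\frac{\rho^{d/(d+1)}}{B},\qquad \kappa(p)=p^{-1/(d+1)}(1-p)^{-d/(d+1)}.\tag{3.1}$$
The unique minimizer of $\kappa$ is $p^*=1/(d+1)$, with value $\kappa^*=(d+1)d^{-d/(d+1)}$.

### 3.1 Smoothing Across Pairs

Fix $u=(\omega,t)$. The *chart at $u$* assigns to $b=(\gamma,\beta)\in\mathbb R\times\omega^\perp\cong\mathbb R^d$ the bisector
$$u'=\frac{(\omega+h\beta,\ t+h\gamma)}{\sqrt{1+h^2|\beta|^2}}.$$
Write $y=(t+hs)\omega+z$ with $z\in\omega^\perp$. Then
$$V(y,u')=\mathbf 1\{s\ge\gamma-\beta\cdot z\},\qquad du'=h^d(1+h^2|\beta|^2)^{-(d+1)/2}\,db.\tag{3.2}$$

A *kernel* is a real function $k\in C_c^\infty(\mathbb R^d)$ with $\int k=1$. Define $K_u$ by $K_u(u')du'=k(b)db$, and define the remainder
$$\Delta_u(y)=V(y,u)-\int K_u(u')V(y,u')\,du'.$$
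In formulas involving $K_u$, each pair is ordered so that $\omega'\cdot\omega>0$. If $g>0$ on the support of $K_u$, then any working model $\tilde q$ with values in $[0,1]$ satisfies
$$q(u)=\int K_u\tilde q+\mathbb E\,\Delta_u(Y)+\mathbb E\Big[\frac{K_u(U)}{g(U)}\big(V-\tilde q(U)\big)\Big].\tag{3.3}$$
Labels estimate the second term and preferences estimate the third.

Lemma A.2 shows that the best kernels give a variance of about $\sigma^2h/n$, where
$$\sigma^2(u)=c_d\,S(u)\Big(\frac{v(u)}{g(u)}\Big)^{1/(d+1)},\qquad c_d=\frac{(2\pi)^{-(d-1)/(d+1)}}{(d+1)\sin\frac{\pi}{d+1}}.\tag{3.4}$$

### 3.2 Algorithms

**Algorithm 1 (generated pairs).** The inputs are a bounded positive weight $\lambda(x)$ with $\mathbb E\lambda(X)=1$, kernels $k_x$, and a working model $\tilde q$.

1. Take $N\ge(n+m)\sup\lambda$ items.
2. Independently for each item, buy a label ($R=1$) with probability $\alpha_1(X)=n\lambda(X)/N$, or a preference ($R=2$) with probability $\alpha_2(X)=m\lambda(X)/N$.
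3. With $u=u(X)$, return the average over all items of
$$\int K_u\tilde q+\frac{\mathbf 1\{R=1\}}{\alpha_1(X)}\Delta_u(Y)+\frac{\mathbf 1\{R=2\}}{\alpha_2(X)}\frac{K_u(U)}{g(U\mid X)}\big(V-\tilde q(U)\big).\tag{3.5}$$

**Algorithm 2 (chosen pairs).** Buy $\lfloor n\rfloor$ labels and $\lfloor m\rfloor$ preferences, with bisectors drawn independently from a density $g$. For each $u$, replace the two expectations in (3.3) by sample averages.

The rate does not depend on the quality of the working model.

**Proposition 3.1.** Run Algorithm 1 with $\lambda\equiv1$, one fixed kernel and any working model. For large $\rho$, it is unbiased and has mean squared error at most $C\rho^{d/(d+1)}/B$. This holds uniformly over conditional densities, continuous or not, that obey the tail bound in Assumption 2.2.

## 4 Theoretical Analysis

### 4.1 Generated Pairs

Let $\sigma^2(x)$ denote (3.4) at covariate $x$ and bisector $u(x)$.

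**Theorem 4.1.** Suppose Assumptions 2.1 and 2.2 hold, $\rho\to\infty$, and $\rho=o(B^{(d+1)/(d+2)})$. For generated pairs and every $p\in(0,1)$,
$$\mathcal R_\eta(p)\simeq\kappa(p)\,\big(\mathbb E\sigma(X)\big)^2\,\frac{\rho^{d/(d+1)}}B,\qquad \mathcal R_\eta\simeq\kappa^*\big(\mathbb E\sigma(X)\big)^2\,\frac{\rho^{d/(d+1)}}B .$$
With suitable kernels, Algorithm 1 comes arbitrarily close to the second constant using
$$\alpha_1(x)=\frac{d}{d+1}\,\frac{B}{\rho N}\,\frac{\sigma(x)}{\mathbb E\sigma(X)},\qquad \alpha_2(x)=\frac1{d+1}\,\frac BN\,\frac{\sigma(x)}{\mathbb E\sigma(X)}.$$

*Remark 4.1.* Covariates determine how much to spend on an item, but they do not affect the split. At every $x$, one buys $\rho/d$ preferences per label. For $d=1$ the split is even and $\sigma^2=\frac12\sqrt{fv/g}$.

*Remark 4.2 (comparison with PCAL).* Let $\psi_1=V(Y,u(X))-\theta$. Let $\psi_2$ and $\psi_3$ be its conditional means given $(X,W_1,W_2,V)$ and $(X,W_1,W_2)$. The influence function in Proposition 3.1 of Dong et al. (2026) has variance
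$$\mathbb E\frac{(\psi_1-\psi_2)^2}{\alpha_1}+\mathbb E\frac{(\psi_2-\psi_3)^2}{\alpha_1+\alpha_2}+\mathbb E\psi_3^2 .$$
Since $\rho N\,\mathbb E\alpha_1\le B$, Cauchy–Schwarz bounds the asymptotic variance of PCAL below by $(\mathbb E|\psi_1-\psi_2|)^2\rho/B$. The constant is positive because $V$ does not determine $\psi_1$. With constant propensities, minimizing the display gives preferences a share $O(\rho^{-1/2})$. PCAL is efficient in its own larger model, and the gain here comes from the added structure of Section 2.

### 4.2 Chosen Pairs

An analyst who can choose pairs and wants one win rate would simply ask about that pair. For the whole function $q$, choosing pairs affects only the constant. Define
$$Z=\int(\mu S)^{\frac{d+1}{d+2}}v^{\frac1{d+2}}\,du,\qquad g^*=\frac1Z(\mu S)^{\frac{d+1}{d+2}}v^{\frac1{d+2}},\qquad \mathcal C=c_d\,Z^{\frac{d+2}{d+1}}.$$

**Theorem 4.2.** Suppose Assumptions 2.1 and 2.2 hold, $\rho\to\infty$, and $\rho=o(B^{(d+1)/(2d+1)})$. For chosen pairs and every $p\in(0,1)$,
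$$\mathcal R_\eta(p)\simeq\kappa(p)\,\mathcal C\,\frac{\rho^{d/(d+1)}}B,\qquad \mathcal R_\eta\simeq\kappa^*\,\mathcal C\,\frac{\rho^{d/(d+1)}}B .$$
The nonadaptive Algorithm 2, with $g$ close to $g^*$ and suitable kernels, comes arbitrarily close to these constants.

In both theorems, every share other than $1/(d+1)$ is strictly suboptimal, by the factor $\kappa(p)/\kappa^*$.

### 4.3 Arbitrary Distributions and Prices

We now drop Assumption 2.2 and the condition on $S$. Let $\mathcal R^{\rm all}$ be the minimax risk for chosen pairs over all laws of $Y$ on $\mathbb R^d$.

**Theorem 4.3.** For all $\rho\ge1$ and $B\ge8$, with constants depending only on $d$ and $\mu$,
$$\mathcal R^{\rm all}\asymp\min\Big\{\frac{\rho^{d/(d+1)}}B,\ B^{-(d+1)/(2d+1)}\Big\}.$$
With labels only, the minimax risk has order $\min\{1,\rho/B\}$. With preferences only, it has order $B^{-(d+1)/(2d+1)}$.

*Remark 4.3.* The exponent in the price range of Theorem 4.2 therefore cannot be increased. Above that range, preferences alone attain the optimal order.

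*Remark 4.4.* The upper bounds hold for any measurable binary preference rule whose class $\{V(y,\cdot)\}_y$ has VC dimension at most $d$, and for any test distribution. In that generality, $n$ labels and $m$ preferences give an unbiased estimator with risk at most $5e\,n^{-d/(d+1)}m^{-1/(d+1)}$.

## 5 Conclusion and Discussion

When AI outputs are conditionally independent of the outcome, labels and preferences enter the risk of a win rate multiplicatively. The dimension of the outcome alone then fixes the limiting split of the budget.

The scope of the results is limited in three ways. Each item receives at most one noiseless preference, as in Dong et al. (2026). The dimension is fixed, and the gain $\rho^{1/(d+1)}$ matters most when $d$ is small. The exact constants are local minimax constants, attained with tuning that uses the central density $f$. The rates need no such knowledge, but we have not analysed data-driven tuning or run experiments. Noisy preferences and functionals with other singularities are natural next cases.

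---

# Supplementary Appendix

Appendix A contains the lemmas. Appendices B and C treat generated and chosen pairs, respectively.

## A Auxiliary Lemmas

For a function $F(y,r)$, write
$$\langle F\rangle_u=\frac1{2\pi}\int_{\partial H_u}\int_{\mathbb R}F(y,r)\,dr\,dy .$$
Given $u$, define
$$\Lambda=(2\pi)^{d-1}\frac{g(u)}{v(u)},\qquad \phi^*(y,r)=\frac1{r^2/f(y)+\Lambda|r|^{1-d}},$$
with $\phi^*=0$ where $f=0$. Throughout, $0/0=0$.

**Lemma A.1.** We have
$$\langle\phi^*\rangle_u=\sigma^2,\qquad \langle r^2\phi^{*2}/f\rangle_u=\frac{d\,\sigma^2}{d+1},\qquad \langle\Lambda|r|^{1-d}\phi^{*2}\rangle_u=\frac{\sigma^2}{d+1}.$$

*Proof.* The first identity follows by taking $a=\Lambda f(y)$ in
$$\int_0^\infty\frac{r^{d-1}\,dr}{r^{d+1}+a}=\frac{\pi\,a^{-1/(d+1)}}{(d+1)\sin\frac\pi{d+1}}.$$
Applying $-\Lambda\partial_\Lambda$ to it gives the third. The second and third integrands sum to $\phi^*$. ∎

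**Lemma A.2 (kernels).** Suppose $g(u),S(u)>0$. For a fixed kernel, as $h\to0$,
$$\frac1n\int\Delta_u^2f+\frac1m\int K_u^2\frac vg=\frac hn\big(Q(k)+o(1)\big),\qquad\text{where}\quad\inf_kQ(k)=\sigma^2(u).$$
In any continuous local frame for $\omega^\perp$, the value $Q(k)$ is continuous in $(x,u)$ and the error term is locally uniformly bounded.

*Proof.* By (3.2), $\Delta_u(y)=D(z,s)$, where
$$D(z,s)=\mathbf 1\{s\ge0\}-\int k(b)\,\mathbf 1\{s\ge\gamma-\beta\cdot z\}\,db .$$
This function is bounded, does not depend on $h$, and vanishes for $|s|>C(1+|z|)$. Also $f(y)\le C(1+|z|)^{-d-1}$, and $(1+|z|)^{-d}$ is integrable on $\mathbb R^{d-1}$. Dominated convergence and $1/(mh^d)=h/n$ give the expansion, with
$$Q(k)=\iint f(t\omega+z)D(z,s)^2\,ds\,dz+\frac{v(u)}{g(u)}\int k^2 .$$
The same domination gives the continuity and boundedness claims.

The Fourier transform of $D$ in $s$ is $(1-\hat k(r,-rz))/(ir)$. The map $(r,z)\mapsto\xi=(r,-rz)$ has Jacobian $|r|^{d-1}$. By Plancherel's theorem,
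$$Q(k)=\Big\langle\frac f{r^2}|1-\hat k|^2+\frac{|r|^{d-1}}\Lambda|\hat k|^2\Big\rangle_u .$$
The integrand has pointwise minimum $\phi^*$, attained by the even function
$$\hat k^*(r,-rz)=\frac{\Lambda f(t\omega+z)}{|r|^{d+1}+\Lambda f(t\omega+z)}.$$

It remains to approximate $\hat k^*$ by transforms of kernels. Write $Q=\int|1-\hat k|^2d\nu+c\int|\hat k|^2d\xi$. The measure $\nu$ is absolutely continuous, and
$$\int\min(1,|\xi|^2)\,d\nu\le C\int f(t\omega+z)(1+|z|)\,dz<\infty.$$
Replace $\hat k^*$ by $1$ on $|\xi|<\varepsilon$ and by $0$ on $|\xi|>1/\varepsilon$. This increases $Q$ by at most $C\varepsilon^d+\nu(|\xi|>1/\varepsilon)$, which tends to zero. An even mollification then gives the transform of a real Schwartz function of integral one, at arbitrarily small further cost.

Finally, cut that function off smoothly at a large radius and renormalize it. The resulting kernels converge in the Schwartz topology, so they satisfy $|1-\hat k|\le C\min(1,|\xi|)$ uniformly. Their values of $Q$ converge by dominated convergence. ∎

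The next lemma builds a perturbation that changes the win rate at $u$ but is almost invisible to pairs farther than $h$ from $u$.

An *amplitude* is a real function $\phi\in C_c^\infty(\mathbb R^d\times(\mathbb R\setminus\{0\}))$ that is even in $r$. Let $A$ be a compact set containing its support in $y$. Define
$$\Phi(y,s)=\frac1{2\pi}\int\phi(y,r)e^{irs}dr,\qquad \varphi_u(y)=-h\,\omega\cdot\nabla_y\Big[\Phi\Big(y,\frac{\omega\cdot y-t}h\Big)\Big],$$
and put $\Gamma(u,u')=\int_{H_{u'}}\varphi_u$.

**Lemma A.3 (perturbations).** As $h\to0$, the following hold.

(a) $\int\varphi_u=0$, $\ \Gamma(u,u)=h\langle\phi\rangle_u$, and $|\varphi_u(y)|\le C(1+|\omega\cdot y-t|/h)^{-1}\mathbf 1_A(y)$.

(b) If $f>0$ on $A$, then $\int\varphi_u^2/f=h(\langle r^2\phi^2/f\rangle_u+o(1))$.

(c) $\Gamma(u,u')=0$ unless $\partial H_{u'}$ meets $A$. For every $L$,
$$|\Gamma(u,u')|\le C_L\,h\,(1+\operatorname{dist}(u,u')/h)^{-L}.$$

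(d) If $u,u'$ have bounded coordinates $b,b'$ in the chart at $u_0$, then $\Gamma(u,u')=h(G_{u_0}(b'-b)+o(1))$, for a function $G_{u_0}$ with
$$\int G_{u_0}^2=(2\pi)^{d-1}\langle|r|^{1-d}\phi^2\rangle_{u_0}.$$

The estimates are uniform for $u,u_0$ in compact sets, and for amplitudes with a common compact support and uniformly bounded derivatives of each order. In (b), they are also uniform over equicontinuous densities bounded below on the respective supports.

*Proof.* The function $\Phi$ and all its derivatives decay rapidly in $s$. Also $\varphi_u=-\partial_s\Phi-h\,\omega\cdot\nabla_y\Phi$, evaluated at $s=(\omega\cdot y-t)/h$. This gives the bound in (a). Substituting $y=(t+hs)\omega+z$ and applying Plancherel in $s$ gives (b).

Since $\varphi_u$ is the divergence of a compactly supported field, $\int\varphi_u=0$ and
$$\Gamma(u,u')=h\,(\omega\cdot\omega')\int_{\partial H_{u'}}\Phi\Big(y,\frac{\omega\cdot y-t}h\Big)dy.\tag{A.1}$$
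This completes (a) and proves the first claim of (c).

For the decay, orient $u'$ so that $\omega\cdot\omega'\ge0$, and let $A\subset\{|y|\le R\}$. There are two cases.

- If $|t-t'|\ge2R|\omega-\omega'|$, then $|\omega\cdot y-t|\ge|t-t'|/2\ge c\operatorname{dist}(u,u')$ on $A\cap\partial H_{u'}$. The decay of $\Phi$ in $s$ gives the bound.
- Otherwise, the projection of $\omega$ onto $\omega'^\perp$ has length at least $|\omega-\omega'|/\sqrt2\ge c\operatorname{dist}(u,u')$. Insert the definition of $\Phi$ into (A.1) and integrate by parts $L$ times along that projection. As $|r|$ is bounded below, each integration gains a factor $Ch/\operatorname{dist}(u,u')$.

Together with $|\Gamma|\le Ch$, this proves (c).

For (d), parametrize $\partial H_{u'}$ by $z\in\omega_0^\perp$ using (3.2). On $A\cap\partial H_{u'}$ we have $y=t_0\omega_0+z+O(h)$ and
$$(\omega\cdot y-t)/h=(\gamma'-\gamma)-(\beta'-\beta)\cdot z+O(h^2).$$
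Hence (A.1) gives the expansion, with
$$G_{u_0}(\gamma,\beta)=\frac1{2\pi}\iint\phi(t_0\omega_0+z,r)\,e^{ir(\gamma-\beta\cdot z)}\,dr\,dz.$$
Change variables to $\xi=(r,-rz)$ and apply Plancherel to obtain $\int G_{u_0}^2$. ∎

We will approximate $\phi^*$ by amplitudes satisfying $0\le\phi\le\phi^*$. To construct them, multiply $(\phi^*-\varepsilon)_+$ by a compactly supported cutoff that vanishes near $r=0$. Then mollify in $(y,r)$ at a small enough scale. By uniform continuity, the result is at most $\phi^*$ and is supported where $\phi^*\ge\varepsilon/2$. This construction is continuous in any compact parameter on which $\phi^*$ depends continuously. It converges pointwise to $\phi^*$ on $\{r\ne0\}$ as $\varepsilon\to0$ and the cutoff is removed.

**Lemma A.4 (van Trees inequality for policies).** Let $f_\vartheta=f+\sum_j\vartheta_je_j$ be a finite sum, where $\int e_j\,dy=0$ and $a\sum_j|e_j|\le\eta f$ with $\eta<1$. Give the $\vartheta_j$ independent prior densities $a^{-1}\cos^2(\pi\vartheta_j/2a)$ on $[-a,a]$. Let $\varphi=\sum_j\ell_je_j$, and let $T$ be a bounded linear functional with derivative $\dot T$ in direction $\varphi$. Then every policy and estimator satisfy
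$$\mathbb E(\hat T-T(f_\vartheta))^2\ge\frac{\dot T^2}{\mathcal I},\qquad \mathcal I=\frac1{(1-\eta)^2}\,\mathbb E\sum_i\iota_i+\frac{\pi^2}{a^2}\sum_j\ell_j^2 .$$
Here $\iota_i=\int\varphi^2/f$ for a label, $\iota_i=(\int_{H_{U_i}}\varphi)^2/v(U_i)$ for a preference, and $\iota_i=0$ otherwise. These terms are evaluated at $X_i$, and expectations include the prior.

*Proof.* Let $\Xi$ be the derivative in direction $\ell$ of the logarithm of prior times likelihood. Integration by parts gives $\mathbb E[(\hat T-T)\Xi]=\dot T$.

The policy's own factors in the likelihood do not depend on $\vartheta$. Given $\vartheta$, the likelihood score is therefore a sum of boundedly many martingale differences. Their conditional variances are at most $(1-\eta)^{-2}\iota_i$, because $f_\vartheta\ge(1-\eta)f$ and $v_\vartheta\ge(1-\eta)^2v$. The prior score is uncorrelated with them and has variance $\pi^2a^{-2}\sum\ell_j^2$. Now apply Cauchy–Schwarz. ∎

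Let $\bar n$ and $\bar m$ be the expected numbers of labels and preferences under the prior. Every policy with share $p$ satisfies
$$\frac d{d+1}\,\frac{\bar n}n+\frac1{d+1}\,\frac{\bar m}m\le1.\tag{A.2}$$
When $p=p^*$, the left side equals $(\rho\bar n+\bar m)/B$, so (A.2) holds for *every* policy. The sharp lower bounds below use the budget only through (A.2). They therefore cover both $\mathcal R_\eta(p)$ and $\mathcal R_\eta$.

## B Proofs for Generated Pairs

### B.1 Proof of Proposition 3.1

For small $h$, the density $g$ is bounded below on the support of $K_{u(x)}$, uniformly in $x$. Unbiasedness follows from (3.3) conditionally on $X$.

The first term of (3.5) is bounded. The domination in Lemma A.2 gives $\int\Delta_u^2f\le Ch$ using only the tail bound, and $\int K_u^2/g\le Ch^{-d}$. The variance is thus at most
$$C\Big(\frac1N+\frac hn+\frac1{mh^d}\Big)\le C\,\frac hn .$$
Now use (3.1). ∎

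### B.2 Proof of Theorem 4.1

**Upper bound.** Take $\tilde q=q$ and $\lambda=\sigma/\mathbb E\sigma$, and fix $\varepsilon>0$. By Lemma A.2 and compactness, finitely many kernels and local frames suffice to make $Q(k_x)\le(1+\varepsilon)\sigma^2(x)$ for all $x$.

The average of the first term of (3.5) has variance $O(1/m)=o(h/n)$. The other two terms have product zero. Under any law in $\mathcal P_\eta$, their second moments are at most $1+\eta$ times those under $f$. The risk is therefore at most
$$(1+\eta)(1+\varepsilon)\,\frac hn\Big(\mathbb E\frac{\sigma^2}{\lambda}+o(1)\Big),$$
and $\mathbb E[\sigma^2/\lambda]=(\mathbb E\sigma)^2$.

**Lower bound.** Choose amplitudes $0\le\phi_x\le\phi_x^*$ as in Appendix A. Put $\varphi(x,y)=\varphi_{u(x)}(y)/\sigma(x)$, using amplitude $\phi_x$. On the compact joint support, $f$ is bounded below. So is $v$ on the hyperplanes that meet this support. In particular $|\varphi|\le Cf$, and Lemma A.4 applies with one coordinate and $a=\eta/C$.

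By Lemmas A.3(b) and A.1, a label contributes at most $h\big(\frac d{d+1}+o(1)\big)$, uniformly in $x$. By Lemma A.3(c,d), a preference averaged over $U\sim g(\cdot\mid x)$ contributes
$$\frac1{\sigma^2(x)}\int\Gamma(u(x),u')^2\,\frac{g(u')}{v(u')}\,du'=\frac{h^{d+2}}{\sigma^2(x)}\Big(\langle\Lambda|r|^{1-d}\phi_x^2\rangle_{u(x)}+o(1)\Big)\le h^{d+2}\Big(\frac1{d+1}+o(1)\Big).$$
Since $h^{d+1}=n/m$, inequality (A.2) gives
$$\mathcal I\le(1-\eta)^{-2}nh\,(1+o(1))+O(1).$$
The condition on $\rho$ says that $nh\to\infty$. By Lemma A.3(a), the derivative of $\theta$ is $h\,\mathbb E[\langle\phi_X\rangle_{u(X)}/\sigma(X)]$. Hence the Bayes risk is at least
$$(1-\eta)^2\,\frac hn\Big(\mathbb E\frac{\langle\phi_X\rangle_{u(X)}}{\sigma(X)}\Big)^2(1-o(1)).$$
After taking $B\to\infty$, let $\phi\to\phi^*$. The expectation tends to $\mathbb E\sigma$ by Lemma A.1. Equation (3.1) completes the proof. ∎

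## C Proofs for Chosen Pairs

Suppose one prior is used for all targets $q(u)$, with a direction that depends on $u$. Lemma A.4 and Cauchy–Schwarz then give
$$\mathbb E\int(\hat q-q_\vartheta)^2\mu\ \ge\ \frac{\big(\int\dot T_u\,\mu(u)\,du\big)^2}{\int\mathcal I_u\,\mu(u)\,du}.\tag{C.1}$$

### C.1 Proof of Theorem 4.2

With $g=g^*$ in (3.4), direct substitution gives
$$\frac{\mu\,\sigma^2}{g^*}=\mathcal C\quad\text{on }\{\mu>0\},\qquad\text{and hence}\qquad\int\sigma^2\mu=\mathcal C.\tag{C.2}$$

**Upper bound.** Run Algorithm 2 with $\tilde q=q$ and $g=(1-\varepsilon)g^*+\varepsilon g_1$, where $g_1$ is a continuous positive density. Choose finitely many kernels on the support of $\mu$, as in Appendix B.2. The estimator is unbiased by (3.3). By Lemma A.2 and (C.2), its risk over $\mathcal P_\eta$ is at most
$$(1+\eta)(1+\varepsilon)(1-\varepsilon)^{-1/(d+1)}\,\frac hn\,(\mathcal C+o(1)).$$

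**Lower bound.** Define $\phi_u^*$ using $g^*$. Choose amplitudes $0\le\phi_u\le\phi_u^*$ that are continuous in $u$ and vanish outside a compact subset of $\{\mu>0\}$. Their supports in $y$ lie in one compact set $A\subset\{f>0\}$. Build $\varphi_u$ and $\Gamma(u,\cdot)$ from $\phi_u$.

*Step 1: the value of a single purchase.* By Lemmas A.3(b) and A.1 and by (C.2),
$$\int\Big(\int\frac{\varphi_u^2}f\Big)\mu(u)\,du\le h\Big(\frac{d\,\mathcal C}{d+1}+o(1)\Big).\tag{C.3}$$
We claim the following bound for every possible pair:
$$\sup_{u'}\frac1{v(u')}\int\Gamma(u,u')^2\mu(u)\,du\le h^{d+2}\Big(\frac{\mathcal C}{d+1}+o(1)\Big).\tag{C.4}$$
Only hyperplanes that meet $A$ matter. They form a compact set, on which $v$ is bounded below. By Lemma A.3(c), the targets with $\operatorname{dist}(u,u')>Mh$ contribute $O(h^{d+2}/M)$.

For the remaining targets, use the chart at $u'$, Lemma A.3(d), and the uniform continuity of $\mu(u)$ and $\phi_u$. Let $h\to0$ and then $M\to\infty$. The quantity under the supremum, divided by $h^{d+2}$, converges uniformly in $u'$ to
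$$\frac{\mu(u')}{v(u')}\,(2\pi)^{d-1}\langle|r|^{1-d}\phi_{u'}^2\rangle_{u'} .$$
This is zero if $\mu(u')=0$. Otherwise, Lemma A.1 and (C.2) bound it by $\mu\sigma^2/((d+1)g^*)=\mathcal C/(d+1)$. This proves (C.4).

*Step 2: one prior for all targets.* Let $\zeta$ be a real Schwartz function with $\hat\zeta=1$ on $[-1,1]^d$ and $\hat\zeta=0$ outside $[-2,2]^d$. Suppose the amplitudes vanish for $|r|>R$, and put $\delta=h/(2R)$. Poisson summation gives
$$\sum_{j\in\mathbb Z^d}e^{i\xi\cdot\delta j}\,\zeta(y/\delta-j)=e^{i\xi\cdot y}\qquad\text{for }|\xi|\le1/\delta,$$
and the sum is uniformly bounded for all $\xi$.

For $|\xi|>1/\delta$ and $|r|\le R$, we have $|\xi-r\omega/h|\ge|\xi|/2$. Smoothness of the amplitudes in $y$ then gives $|\hat\varphi_u(\xi)|\le C_L|\xi|^{-L}$ in this range, for every $L$. By Fourier inversion,
$$\sup_{u,y}\Big|\varphi_u(y)-\sum_j\varphi_u(\delta j)\,\zeta(y/\delta-j)\Big|=O(h^L)\qquad\text{for every }L.\tag{C.5}$$

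For the finitely many $j$ with $\delta j\in A$, define
$$e_j(y)=\mathbf 1_A(y)\,\zeta(y/\delta-j)-f(y)\int_A\zeta(y'/\delta-j)\,dy'.$$
Then $\int e_j=0$ and $\sum_j|e_j|\le Cf$. Thus Lemma A.4 applies with $a=\eta/C$, which does not depend on $h$.

For target $u$, use the direction $\tilde\varphi_u=\sum_j\varphi_u(\delta j)e_j$. By (C.5) and $\int\varphi_u=0$, the difference $E_u=\tilde\varphi_u-\varphi_u$ has integral zero and satisfies $|E_u|\le C_Lh^Lf$. By Cauchy–Schwarz, for every $u'$,
$$\frac{(\int_{H_{u'}}E_u)^2}{v(u')}\le\int\frac{E_u^2}f=O(h^{2L}).$$
Take $L>d+2$. Then (C.3) and (C.4) also hold for $\tilde\varphi_u$, and $\dot T_u=h(\langle\phi_u\rangle_u+o(1))$.

*Step 3: conclusion.* A slab of width $h$ contains $O(h^{1-d})$ grid points of $A$. Lemma A.3(a) therefore gives $\sum_j\varphi_u(\delta j)^2=O(h^{1-d})$. This is $o(nh)$, because
$$nh^d\asymp B\rho^{-(2d+1)/(d+1)}\to\infty.$$
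Combining (C.3), (C.4) and (A.2) yields
$$\int\mathcal I_u\,\mu\le(1-\eta)^{-2}\,nh\,(\mathcal C+o(1)).$$
By (C.1), the Bayes risk is at least
$$(1-\eta)^2\,\frac hn\,\frac{\big(\int\langle\phi_u\rangle_u\,\mu\big)^2}{\mathcal C}\,(1-o(1)).$$
After taking $B\to\infty$, let $\phi\to\phi^*$. The integral tends to $\mathcal C$ by Lemma A.1 and (C.2). Equation (3.1) completes the proof. ∎

### C.2 Proof of Theorem 4.3

We use three published facts.

1. A binary class of VC dimension at most $d$ has an $L_1(\mu)$ $\varepsilon$-cover of size at most $e(d+1)(2e/\varepsilon)^d$, for $0<\varepsilon<1$. The cover may be taken inside the class (Haussler, 1995, Corollary 1).
2. If a class bounded by $1$ has $L_2(\mu)$ covering numbers at most $C\varepsilon^{-s}$, then its closed convex hull has log covering numbers at most $C'\varepsilon^{-2s/(s+2)}$ (van der Vaart and Wellner, 1996, Theorem 2.6.9).
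3. Consider least squares on $m$ observations over $M$ fixed functions, with responses and functions in $[0,1]$. Its $L_2(\mu)$ risk is at most a constant times the sum of the best squared approximation error and $(1+\log M)/m$ (Györfi et al., 2002, Theorem 7.1).

**Upper bounds.** The class $\{V(y,\cdot)\}_y$ has VC dimension at most $d$. To see this, note that any $d+1$ normals satisfy a nontrivial relation $\sum c_i\omega_i=0$. Then $\sum c_i(\omega_i\cdot y-t_i)$ is constant in $y$. The answer patterns $(\mathbf 1\{c_i>0\})_i$ and $(\mathbf 1\{c_i<0\})_i$ would force this constant to be nonnegative and nonpositive, with at least one inequality strict. So they cannot both occur.

Let $\Pi$ be the orthogonal projection in $L_2(\mu)$ onto the span of the cover in fact 1. Let $\chi_1,\dots,\chi_M$ be an orthonormal basis of that span. Then $\|(I-\Pi)V(y,\cdot)\|^2\le\varepsilon$ for every $y$. For any integers $n,m\ge1$, draw $U_j\sim\mu$ and set
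$$\hat q=\frac1n\sum_{i=1}^n(I-\Pi)V(Y_i,\cdot)+\frac1m\sum_{j=1}^mV_j\sum_{l=1}^M\chi_l(U_j)\,\chi_l .$$
This estimator is unbiased and has risk at most $\varepsilon/n+M/m$. Choose
$$\varepsilon=2e\,(d+1)^{1/d}(n/m)^{1/(d+1)},$$
and use $\Pi=0$ if $\varepsilon\ge1$. The risk is then at most $5e\,n^{-d/(d+1)}m^{-1/(d+1)}$.

If $\rho\le B^{(d+1)/(2d+1)}$ and $B\ge8$, then $\rho\le B/2$. Taking $n=\lfloor B/(2\rho)\rfloor$ and $m=\lfloor B/2\rfloor$ gives the first rate.

For the second rate, $q$ lies in the closed convex hull of the class. Facts 1 and 2, with $s=2d$, give an $\varepsilon$-net of log size at most $C\varepsilon^{-2d/(d+1)}$. By fact 3, $\lfloor B\rfloor$ preferences give risk at most $C(\varepsilon^2+\varepsilon^{-2d/(d+1)}/B)$. Optimizing $\varepsilon$ gives $CB^{-(d+1)/(2d+1)}$.

With labels only, the empirical win-rate function, or a constant when $B<\rho$, has risk at most $C\min\{1,\rho/B\}$.

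**Lower bounds.** Pick $u_0$ with $\mu(u_0)>0$, and a small cube $\mathcal Q$ centred on $\partial H_{u_0}$. There is a cap $\Omega$ around $\omega_0$ such that $\mu\ge c$ on all hyperplanes that meet $\mathcal Q$ and have normal in $\Omega$. Let $f$ be uniform on the concentric cube of twice the side length. Then $v\ge c$ on all hyperplanes that meet $\mathcal Q$.

Divide $\mathcal Q$ into cubes $y_j+[0,h]^d$, where $h$ is now a free parameter. Take a nonzero real $\chi\in C_c^\infty((0,1)^d)$, and define
$$e_\circ=(\nabla^2)^d\chi,\qquad e_j(y)=e_\circ\Big(\frac{y-y_j}h\Big),\qquad \ell_j(u)=\int_{H_u}e_j,\qquad \Sigma=\int\ell\,\ell^\top\mu .$$
Lemma A.4 applies with $\eta=1/2$ and a constant $a$.

For smooth, compactly supported $\varphi$ of integral zero, Plancherel in $t$ gives
$$\int_{\mathbb R}\Big(\int_{H_{(\omega,t)}}\varphi\Big)^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\varphi(r\omega)|^2}{r^2}\,dr.\tag{C.6}$$
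The function $\hat e_\circ$ is analytic and nonzero, so it does not vanish on any open cone. Integrating (C.6) over $\Omega$ gives $\Sigma_{jj}\ge ch^{2d+1}$. Hence $\operatorname{Tr}\Sigma\ge ch^{d+1}$.

Integrating (C.6) over all directions gives, for any real vector $(z_j)$,
$$z^\top\Sigma z\le Ch^{2d+1}\int\frac{|\hat e_\circ(\xi)|^2}{|\xi|^{d+1}}\Big|\sum_jz_je^{-i\xi\cdot y_j/h}\Big|^2d\xi\le Ch^{2d+1}|z|^2.$$
The last step holds because the first factor is bounded and rapidly decreasing, while the second is periodic with mean $|z|^2$.

Use the direction $\ell(u)$ for target $u$. Then $\int\dot T_u\,\mu=\operatorname{Tr}\Sigma$. Also $\mathcal I_u=\ell(u)^\top J\ell(u)$, for a positive semidefinite matrix $J$ that does not depend on $u$.

Any hyperplane meets $O(h^{1-d})$ small cubes. We have $|\ell_j|\le Ch^d$ for those cubes and $\ell_j=0$ for the others. Thus $|\ell(u')|^2\le Ch^{d+1}$ for all $u'$, and
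$$\operatorname{Tr}J\le C\,(\bar n+\bar mh^{d+1}+h^{-d}).$$
Since $\int\mathcal I_u\,\mu=\operatorname{Tr}(\Sigma J)\le\|\Sigma\|\operatorname{Tr}J$, inequality (C.1) bounds the Bayes risk below by
$$\frac{c\,h}{\bar n+\bar mh^{d+1}+h^{-d}}.$$

Now $\bar n\le B/\rho$ and $\bar m\le B$. Choose $h\asymp\max\{\rho^{-1/(d+1)},B^{-1/(2d+1)}\}$. The denominator is then $O(Bh^{d+1})$, so the risk is at least $c/(Bh^d)$, which is the claimed minimum. For labels only, take $\bar m=0$ and $h\asymp1$. For preferences only, take $\bar n=0$ and $h\asymp B^{-1/(2d+1)}$. ∎
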